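\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{\bf A Feasible Proximal Zeroth-Order Algorithm for Nonconvex Nonsmooth Problems with Noisy Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

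\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a smooth nonconvex function plus a nonsmooth convex function, over a convex set and under linear equality constraints, from noisy function values. The primal-dual method of Kazemi and Wang for this problem evaluates one random sample at two points, uses infeasible points, and meets the equality constraints only approximately. We give a method with the same rate whose iterates and evaluation points are all exactly feasible, and which tolerates additional noise in every single evaluation. If the feasible set has dimension $n$, the method reaches an $\epsilon$-stationary point with $O(n\epsilon^{-2}+n\sigma^2\epsilon^{-4})+\widetilde O(n^2\tau^2\epsilon^{-6})$ evaluations. Here $\sigma$ measures the shared noise and $\tau$ the unshared noise. The bound does not depend on the shape of the feasible set and needs no constraint qualification. Each power of $n$ is optimal. For smooth strongly convex losses, the method has stochastic bandit regret $\widetilde O(n\sqrt T)$ on every convex body. This improves the bound $\widetilde O(n^{3/2}\sqrt T)$ known when the minimizer may lie on the boundary.
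\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{problem}
\min_{x\in X}\ \phi(x):=f(x)+h(x)\qquad\text{s.t.}\quad Ax=b .
\end{equation}
The set $X\subseteq\R^N$ is closed and convex, $h:\R^N\to\R$ is convex, and $f:\R^N\to\R$ is smooth and may be nonconvex. The data $X,h,A,b$ are known, while $f$ is observed only through noisy values. We write $X_b=\{x\in X:Ax=b\}$ for the feasible set and $n\le N-\operatorname{rank}A$ for its dimension, and we assume $n\ge1$.

When a value of $f$ comes from operating a system, two restrictions are natural. The system can be run only at feasible points, such as allocations that meet a budget. Also, two runs do not have identical noise. Each restriction alone is easy to handle. With shared noise, one can take finite differences in a tiny ball inside $X_b$. If infeasible points are allowed, one can use a ball large enough to overcome the noise. Under both restrictions, the usual estimators deteriorate near corners and in thin parts of $X_b$. We show that the loss can be reduced to logarithmic factors on every feasible set.

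\subsection{Related Work}
Kazemi and Wang \cite{KW} proposed the proximal zeroth-order primal-dual algorithm PZO-PDA for \eqref{problem}. They assume that $\nabla f$ is $L$-Lipschitz and bounded by a constant $K_f$, and that sample gradients have variance at most $\sigma^2$. For $R$ iterations, batch size $J$ and smoothing radius $\mu$, their main theorem bounds the expected optimality gap and the squared constraint violation by a quantity of the form
\begin{equation}\label{old}
O\Big(\frac1R+\frac{N(K_f^2+\sigma^2+\mu^2L^2N)}{J}+\mu^2L^2N^2\Big).
\end{equation}
This amounts to $O(N\epsilon^{-4})$ evaluations for a gap of $\epsilon^2$. The same order is known without equality constraints \cite{GLZ}, and Xia and Yuan \cite{XY} proved that it is optimal. Under mean-square smoothness of the samples, variance reduction gives $O(N\epsilon^{-3})$ for constrained problems \cite{Shi}. Buzaglo and Kornowski \cite{BuK} and Li, Tsuchiya and Yamanishi \cite{LTY} obtain $\widetilde O(N\delta^{-1}\epsilon^{-3})$ for $(\delta,\epsilon)$-Goldstein stationarity of constrained and composite problems. They allow a nonsmooth $f$, which we do not. All these upper bounds rely on evaluating one sample at several points, and the points need not be feasible.

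With independent noise and no constraints, $O(N^2\epsilon^{-6})$ evaluations suffice \cite{ACPT}. A quadratic dependence on the dimension is necessary even for smooth strongly convex functions \cite{Shamir}. Feasible evaluation points can be obtained by shrinking the set \cite{FKM}, at a cost that depends on the ratio of its outer and inner radii. The barrier method of \cite{UAKK} also handles unknown constraints. It needs $\widetilde O(N^2\epsilon^{-7})$ evaluations, with constants that depend on a constraint qualification.

The cost of feasibility has mostly been studied for convex bandits. For smooth strongly convex losses, Hazan and Levy \cite{HL} sample from inscribed ellipsoids and obtain regret $\widetilde O(n^{3/2}\sqrt T)$ on general convex bodies. The lower bound is $\Omega(n\sqrt T)$ \cite{Shamir}. Ito \cite{Ito} reaches $\widetilde O(n\sqrt T)$ when the minimizer is interior. These two upper bounds also cover adversarial losses, whereas we treat a fixed objective. Gaussian exploration and a mean width parameter appear in the work of Fokkema et al.\ \cite{FHLM} on general convex losses, where the dependence on the dimension is at best $n^{3/2}$.

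\subsection{Contributions and Paper Organization}
We give a feasible proximal zeroth-order algorithm, called FPZO, that replaces \eqref{old} by
\begin{equation}\label{new}
O\Big(\frac{L\Delta}{R}+\frac{n(\sigma^2+L^2\mu^2)}{J}+L^2\mu^2\Big)
+\widetilde O\Big(\frac{n^2\tau^2}{\mu^2J}\Big).
\end{equation}
Here $\Delta$ is the initial objective gap and $\tau$ is the level of the noise that is not shared between evaluations. The oracle of \cite{KW} is the case $\tau=0$. The constraint violation is zero at every iterate and every evaluation point, and no bound on $\nabla f$ is needed. A variant has a high-probability guarantee at all horizons under the same finite-variance assumptions. It also controls the objective values at the evaluation points. To our knowledge, these are the first bounds with the optimal power $n^2$ for independent noise and feasible evaluations on arbitrary convex sets, even in the strongly convex case.

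The method explores a small part of $X_b$ with an anisotropic Gaussian distribution that fits inside it with high probability. The shape of this distribution comes from a deep theorem in convex geometry, the $MM^*$ estimate for nonsymmetric bodies of Bizeul and Klartag \cite{BiK}, which we use as a black box. Our part is to turn it into a gradient estimator that handles both kinds of noise, and to show that a proximal step needs accuracy only in the norm that this estimator controls.

All bounds count evaluations of $f$. An iteration solves a convex subproblem over $X_b$ and uses the centroid and covariance of a known convex body. It therefore needs more computation than an iteration of PZO-PDA. We report no experiments.

Section \ref{sec:alg} develops the algorithm and Section \ref{sec:conv} analyzes it. The probabilistic proofs are in the Appendix.

\subsection{Notation}
The symbol $\norm{\cdot}$ denotes the Euclidean or operator norm. The function $\iota_X$ is $0$ on $X$ and $+\infty$ elsewhere, and
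$\prox^\beta_h[x]=\argmin_y\{h(y)+\frac\beta2\norm{y-x}^2\}$.
Except in Lemma \ref{lem:mult}, we identify the affine hull of $X_b$ isometrically with $\R^n$ and take gradients within it.

A convex body is a compact convex subset of $\R^n$ with nonempty interior. For a convex body $K$ with interior point $c$, let
\[
\gamma_{K-c}(v)=\inf\{t>0:v\in t(K-c)\},\qquad
\osc_K(v)=\max_{x,x'\in K}\ip{v}{x-x'} .
\]
The second function is a norm. A standard Gaussian vector in $\R^n$ is denoted by $z$. The letter $C$ stands for universal constants that may change from line to line. The notation $\widetilde O$ hides powers of logarithms of $n$ and of the displayed parameters. It hides no quantity that depends on the shape of $X_b$.

\section{Algorithm Development}\label{sec:alg}
A call to the oracle specifies two points $x,x'\in X_b$ and returns the two evaluations
\[
\mathcal F(x,\xi)+\zeta,\qquad \mathcal F(x',\xi)+\zeta' .
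\]
The sample $\xi$ is shared, while $\zeta$ and $\zeta'$ are measurement errors. Their sizes $\sigma$ and $\tau$ are defined in Assumptions A2 and A3 below. Taking $\mathcal F(\cdot,\xi)=f$ covers the model in which every evaluation has independent noise.

For a convex body $K$ with $0$ in its interior, let $M(K)$ and $M^*(K)$ be the averages over the unit sphere of its gauge and of its support function. The next result combines the bound on $M$ in \cite{BiK} with the bound on $M^*$ of E.~Milman \cite{Milman}.

\begin{theorem}[Bizeul and Klartag \cite{BiK}]\label{thm:geom}
There are universal constants $C,c_0$ with the following property. If the uniform distribution on a convex body $K\subset\R^n$ has mean zero and identity covariance, then
$M(K)M^*(K)\le C\log^{c_0}(n+1)$. The body need not be symmetric.
\end{theorem}

Let $K$ be any convex body, with centroid $c$ and covariance $\Sigma$. Apply the theorem to $K'=\Sigma^{-1/2}(K-c)$ and set $S_0=\Sigma^{1/2}/\E\gamma_{K'}(z)$. Integration in polar coordinates gives
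$\E\osc_K(S_0^{-1}z)=2(\E\norm z)^2M(K')M^*(K')$. Hence
\begin{equation}\label{position}
\E\,\gamma_{K-c}(S_0z)\le1,\qquad
\E\osc_K(S_0^{-1}z)\le n\Gamma_n,\qquad
\Gamma_n:=C\log^{c_0}(n+1).
\end{equation}
The first inequality will keep the evaluation points feasible. The second will bound the effect of the noise.

Given $K\subseteq X_b$, a radius $\mu>0$ and a batch size $J$, define
\[
t=1+\sqrt{4\pi\log(48nJ^2)},\qquad S_1=S_0/t,\qquad W=tn\Gamma_n,
\]
\[
\tilde\sigma^2=\sigma^2+L^2\mu^2,\qquad
s=\max\{\tau/\tilde\sigma,\ \lambda_{\min}(S_1)\}.
\]
Obtain $S$ from $S_1$ by replacing every eigenvalue $\lambda$ with $\min\{\lambda,s\}$. Let $\Pi$ be the orthogonal projector onto the eigenspaces of $S_1$ with eigenvalues below $s$. Finally, define a seminorm and a symmetric convex body by
\[
\norm v_*=\osc_K(S_1^{-1}\Pi v),\qquad
D=\{v:\ c+Sv\in K,\ c-Sv\in K,\ \norm v_*\le tW\}.
\]
For $v\in D$, let $Y(v)$ be half the difference of the two evaluations returned by a fresh call at $(c+Sv,\,c-Sv)$.

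\begin{algorithm}[H]
\caption{Gradient estimate from evaluations inside $K$}\label{alg:est}
\begin{algorithmic}[1]
\REQUIRE $K$, $\mu$, $J$
\STATE Draw a uniformly random orthonormal basis $q_1,\dots,q_n$ and an independent radius $\varrho$ distributed as $\norm z$. Repeat until $\varrho^2\ge n/4$ and $\varrho q_i\in D$ for all $i$. This step makes no oracle calls.
\STATE Set $\theta_0=\varrho^{-1}\sum_{i=1}^nY(\varrho q_i)\,q_i$.
\STATE Draw independent standard Gaussian vectors $z_1,\dots,z_J$. If $z_j\in D$, set $y_j=Y(z_j)-\ip{\theta_0}{z_j}$. Otherwise set $y_j=0$ and make no call.
\RETURN $G=S^{-1}\big(\theta_0+\frac1J\sum_{j=1}^Jy_jz_j\big)$.
\end{algorithmic}
\end{algorithm}

The outer method has two variants. Variant B explores a ball around the iterate. Variant S explores a sublevel set of the previous proximal model.

\begin{algorithm}[H]
\caption{The feasible proximal zeroth-order algorithm (FPZO)}\label{alg:main}
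\begin{algorithmic}[1]
\REQUIRE $x^0\in X_b$, radii $\mu_r>0$, batch sizes $J_r$, repetition counts $k_r$
\STATE Set $P_0(x)=L\norm{x-x^0}^2$ and $\kappa_r=L\mu_r^2$.
\FOR{$r=0,1,2,\dots$}
\STATE Set $K_r=\{x\in X_b:P_r(x)\le\kappa_r\}$.
\STATE Run Algorithm \ref{alg:est} independently $k_r$ times on $(K_r,\mu_r,J_r)$. Around each output, take the smallest $\osc_{K_r}$-ball that contains more than half of the outputs. Let $G^r$ be an output whose ball has the least radius.
\STATE Set $Q_r(x)=\ip{G^r}{x-x^r}+h(x)-h(x^r)+L\norm{x-x^r}^2$ and $x^{r+1}=\argmin_{x\in X_b}Q_r(x)$.
\STATE Variant B: set $P_{r+1}(x)=L\norm{x-x^{r+1}}^2$.\\
Variant S: set $P_{r+1}(x)=Q_r(x)-Q_r(x^{r+1})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

In both variants $P_r$ is continuous and convex, $P_r(x^r)=0$, and $P_r(x)\ge L\norm{x-x^r}^2$ on $X_b$. So $K_r$ is a convex body that contains $x^r$ and lies within distance $\mu_r$ of it. Iteration $r$ makes at most $2k_r(n+J_r)$ evaluations, all in $K_r$. A starting point in $X_b$ can be found without the oracle.

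We comment briefly on the design. Sampling from an inscribed ellipsoid would not achieve \eqref{position}. Indeed, suppose that $K=[-1,1]^n$ contains $\{c+Sv:\norm v\le\sqrt n\}$ for a positive definite $S$. Then every column of $S$ has norm at most $n^{-1/2}$, so every column of $S^{-1}$ has norm at least $n^{1/2}$. It follows that $\E\osc_K(S^{-1}z)\ge n^{3/2}$, which would cost a factor of about $n$ in the batch size.

The cap $s$ on the eigenvalues keeps the cost of the shared noise linear in $n$. The preliminary estimate $\theta_0$ is exact for noiseless linear functions and removes the dependence on $\norm{\nabla f}$. Gaussian smoothing \cite{NS} and orthogonal difference directions \cite{Kozak} are standard. The selection rule in step 4 is the median device of Nemirovski and Yudin, in the form given in \cite{HS}.

The analysis uses $c$ and $S_0$ only through \eqref{position}. For symmetric bodies, the existence of such a pair with $\Gamma_n=O(\log(n+1))$ is classical \cite{Pisier}. For general bodies, Rudelson's earlier estimate $\Gamma_n=\widetilde O(n^{1/3})$ \cite{Rudelson} would give \eqref{new} with $n^{8/3}$ in place of $n^2$.

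We make the following assumptions throughout.
\begin{enumerate}
\item[A1.] The gradient of $f$ is $L$-Lipschitz on $X_b$, with $L>0$. Moreover $\phi(x^0)-\phi^*\le\Delta<\infty$, where $\phi^*=\inf_{X_b}\phi$.
\item[A2.] The function $\mathcal F$ is measurable, $\mathcal F(\cdot,\xi)$ is locally Lipschitz on $X_b$, and $\E\mathcal F(x,\xi)=f(x)$ there. For almost every $x\in X_b$,
$\E\norm{\nabla\mathcal F(x,\xi)-\nabla f(x)}^2\le\sigma^2$.
\item[A3.] Given the past, the law of $(\xi,\zeta,\zeta')$ depends only on the queried pair, and the law of $\xi$ is fixed. Given the pair and $\xi$, each of $\zeta,\zeta'$ has mean zero and second moment at most $\tau^2$.
\end{enumerate}
Write $\Lambda_J=\Gamma_n^2\log^2(2nJ)$. The next lemma describes the estimator and is proved in the Appendix.

\begin{lemma}\label{lem:est}
Let $K\subseteq X_b$ be a convex body that lies within distance $\mu$ of a point $x\in K$. The output of Algorithm \ref{alg:est} has the form $G=\nabla f(x)+w+e$, where $w$ is nonrandom,
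\[
\norm w\le L\mu,\qquad\text{and}\qquad
\E\osc_K(e)^2\le\frac CJ\Big(n\mu^2(\sigma^2+L^2\mu^2)+\Lambda_Jn^2\tau^2\Big).
\]
\end{lemma}

The Euclidean norm of $e$ can be very large when $K$ is thin. The analysis never uses that norm.

\section{Convergence Analysis}\label{sec:conv}
Let $\beta=2L$. For $x\in X_b$, define the exact proximal step and the optimality gap by
\[
\bar x=\prox^\beta_{h+\iota_{X_b}}\big[x-\nabla f(x)/\beta\big],\qquad
\Psi(x)=\beta^2\norm{x-\bar x}^2 .
\]
The function $\Psi$ is continuous and vanishes exactly at the stationary points of \eqref{problem}. Strong convexity of the proximal subproblem gives
\begin{equation}\label{exact}
\ip{\nabla f(x)}{\bar x-x}+h(\bar x)-h(x)\le-2L\norm{\bar x-x}^2 .
\end{equation}

The gap in \cite{KW} is built on a proximal residual that involves a multiplier. Feasible evaluations cannot identify a multiplier, because adding $\ip{\lambda_0}{Ax-b}$ to $f$ changes none of them. The following standard penalty argument shows that a good multiplier nevertheless exists, without any constraint qualification.

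\begin{lemma}\label{lem:mult}
For every $x\in X_b$, with the gradient taken in $\R^N$,
\[
\inf_\lambda\ \beta^2\big\lVert x-\prox^\beta_{h+\iota_X}\big[x-(\nabla f(x)+A^T\lambda)/\beta\big]\big\rVert^2\le\Psi(x).
\]
\end{lemma}
\begin{proof}
Let $q(y)=\ip{\nabla f(x)}y+h(y)+L\norm{y-x}^2$. Its unique minimizer over $X_b$ is $\bar x$. Let $y_k$ minimize $q(y)+\frac k2\norm{Ay-b}^2$ over $X$. Then $q(y_k)+\frac k2\norm{Ay_k-b}^2\le q(\bar x)$. Since $q$ is coercive and bounded below, $(y_k)$ is bounded and $Ay_k\to b$. Every limit point therefore minimizes $q$ over $X_b$, so $y_k\to\bar x$. By its optimality condition, $y_k$ is the proximal point in the statement for $\lambda=k(Ay_k-b)$.
\end{proof}

We begin with the decrease achieved by one iteration of Variant B.

\begin{lemma}\label{lem:ball}
In Variant B, let $\eta_r=\osc_{K_r}(G^r-\nabla f(x^r))/\mu_r$. Then
\[
\phi(x^{r+1})\le\phi(x^r)-\frac{\Psi(x^r)+\beta^2\norm{x^{r+1}-x^r}^2}{16L}+L\mu_r^2+\frac{3\eta_r^2}L .
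\]
\end{lemma}
\begin{proof}
Let $x\in X_b$ and $d=\norm{x-x^r}$. The part of the segment $[x^r,x]$ within distance $\mu_r$ of $x^r$ lies in $K_r$. Therefore
\begin{equation}\label{ballerr}
|\ip{G^r-\nabla f(x^r)}{x-x^r}|\le\eta_r\max\{\mu_r,d\}\le\eta_r\mu_r+\frac{\eta_r^2}L+\frac L4d^2 .
\end{equation}
Let $\bar Q$ be $Q_r$ with $\nabla f(x^r)$ in place of $G^r$. Put $\bar d=\norm{\bar x^r-x^r}$ and $d_+=\norm{x^{r+1}-x^r}$. By \eqref{exact}, $\bar Q(\bar x^r)\le-L\bar d^2$. Using $Q_r(x^{r+1})\le Q_r(\bar x^r)$ and applying \eqref{ballerr} at both points, we get
\[
\bar Q(x^{r+1})\le-\frac{3L}4\bar d^2+\frac L4d_+^2+2\eta_r\mu_r+\frac{2\eta_r^2}L .
\]
Smoothness gives $\phi(x^{r+1})-\phi(x^r)\le\bar Q(x^{r+1})-\frac L2d_+^2$. The claim follows from $2\eta_r\mu_r\le L\mu_r^2+\eta_r^2/L$ and $\Psi(x^r)=4L^2\bar d^2$.
\end{proof}

We turn to Variant S. Fix a large universal constant $C_0\ge1$. For $\epsilon>0$, let $J(\epsilon)$ be the least integer $J$ such that
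\[
J\ge C_0\Big(n+\frac{n\sigma^2}{\epsilon^2}+\Lambda_J\frac{n^2L^2\tau^2}{\epsilon^4}\Big).
\]
Since $\Lambda_J$ grows only polylogarithmically,
\begin{equation}\label{batch}
J(\epsilon)=O\Big(n+\frac{n\sigma^2}{\epsilon^2}\Big)+\widetilde O\Big(\frac{n^2L^2\tau^2}{\epsilon^4}\Big).
\end{equation}
Given deterministic radii $\mu_r$ and a failure probability $p\in(0,1)$, Variant S uses
\begin{equation}\label{param}
J_r=J(L\mu_r),\qquad k_r=\big\lceil8\log(2(r+1)^2/p)\big\rceil .
\end{equation}
Write $u_r(x)=\phi(x)-\phi(x^r)$ and $d_r(x)=\norm{x-x^r}$. The next lemma shows that the noise in each new model is a small fraction of the previous model, up to a term of order $\kappa_r$.

\begin{lemma}\label{lem:model}
Run Variant S with \eqref{param}. With probability at least $1-p$, the following inequalities hold on $X_b$ for all $r\ge0$:
\begin{equation}\label{model}
u_r+\frac L4d_r^2-2\kappa_r-\frac{P_r}{100}\ \le\ Q_r\ \le\ u_r+\frac{7L}4d_r^2+2\kappa_r+\frac{P_r}{100}.
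\end{equation}
\end{lemma}
\begin{proof}
Condition on the history before iteration $r$. The $k_r$ runs share the vector $w$ of Lemma \ref{lem:est}. If $C_0$ is large enough, that lemma and Markov's inequality show that each output is within $\osc_{K_r}$-distance $\kappa_r/300$ of $\nabla f(x^r)+w$ with probability at least $3/4$. Call such an output good.

By Hoeffding's inequality, more than half of the outputs are good, except with probability $\exp(-k_r/8)\le p/(2(r+1)^2)$. These probabilities sum to less than $p$. If more than half are good, the selected ball has radius at most $2\kappa_r/300$ and contains a good output. Then
\[
G^r=\nabla f(x^r)+w+e,\qquad \norm w\le L\mu_r,\qquad\osc_{K_r}(e)\le\kappa_r/100 .
\]
Let $x\in X_b$. If $P_r(x)>\kappa_r$, convexity shows that $x^r+\frac{\kappa_r}{P_r(x)}(x-x^r)\in K_r$. Otherwise $x\in K_r$. In both cases
\[
|\ip e{x-x^r}|\le(\kappa_r+P_r(x))/100 .
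\]
We also have $|\ip w{x-x^r}|\le\kappa_r+\frac L4d_r(x)^2$ and
\[
|f(x)-f(x^r)-\ip{\nabla f(x^r)}{x-x^r}|\le\tfrac L2d_r(x)^2 .
\]
Substituting these three bounds into the definition of $Q_r$ proves \eqref{model}.
\end{proof}

We now construct a potential function. Let $a=100/99$ and $a'=42-22a\in(19,20)$. Define
\[
\delta_0=a\Delta,\qquad
\delta_{r+1}=a'\big(\phi(x^r)-\phi(x^{r+1})\big)+0.22\,\delta_r+44\kappa_r,
\]
and set $\Phi_r=a'(\phi(x^r)-\phi^*)+\delta_r$. Note that $\Phi_0\le21\Delta$.

\begin{lemma}\label{lem:pot}
On the event of Lemma \ref{lem:model}, for all $r\ge0$ we have $\delta_r\ge0$ and
\begin{align}
\Phi_{r+1}&\le\Phi_r-\tfrac34\delta_r+44\kappa_r,\label{pot}\\
\delta_r&\ge-u_r(x)-4Ld_r(x)^2&&\text{for all }x\in X_b,\label{near}\\
u_r(x)&\le\delta_r+3\kappa_r+2\kappa_{r+1}&&\text{for all }x\in K_{r+1}.\label{explore}
\end{align}
\end{lemma}
\begin{proof}
We show by induction that
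\begin{equation}\label{inv}
P_r\le au_r+4Ld_r^2+\delta_r\qquad\text{on }X_b .
\end{equation}
This holds for $r=0$ because $u_0\ge-\Delta$. Suppose it holds for $r$, and put $B=2\kappa_r+\delta_r/100$. Since $a/100=a-1$, inserting \eqref{inv} into \eqref{model} gives
\begin{equation}\label{sandwich}
(2-a)u_r+\frac L5d_r^2-B\ \le\ Q_r\ \le\ au_r+2Ld_r^2+B .
\end{equation}
Let $H=\phi(x^r)-\phi(x^{r+1})$ and $d_+=\norm{x^{r+1}-x^r}$. We have $Q_r(x^{r+1})\le Q_r(x^r)=0$. So the left inequality at $x^{r+1}$ yields both
\[
-Q_r(x^{r+1})\le(2-a)H+B\qquad\text{and}\qquad 4Ld_+^2\le20\big((2-a)H+B\big).
\]
Use $u_r=u_{r+1}-H$ and $d_r^2\le2d_{r+1}^2+2d_+^2$ in the right inequality of \eqref{sandwich}. This gives
\[
P_{r+1}=Q_r-Q_r(x^{r+1})\le au_{r+1}+4Ld_{r+1}^2+\big(21(2-a)-a\big)H+22B .
\]
The last two terms sum to $\delta_{r+1}$, which completes the induction.

Evaluating \eqref{inv} at $x^r$ shows that $\delta_r\ge0$. By definition, $\Phi_{r+1}=\Phi_r-0.78\,\delta_r+44\kappa_r$, and \eqref{pot} follows. Since $P_r\ge0$ and $a\ge1$, inequality \eqref{inv} implies \eqref{near}. Finally, every $x\in K_{r+1}$ satisfies $Q_r(x)\le\kappa_{r+1}$. By \eqref{sandwich}, $(2-a)u_r(x)\le\kappa_{r+1}+B$, which implies \eqref{explore}.
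\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that A1--A3 hold. In both variants of FPZO, every iterate and every evaluation point belongs to $X$ and satisfies $Ax=b$.
\begin{enumerate}
\item[(i)] Run Variant B with $\mu_r=\mu$, $J_r=J$ and $k_r=1$. Let $\hat r$ be independent and uniform on $\{0,\dots,R-1\}$. Then
\[
\E\big[\Psi(x^{\hat r})+\beta^2\norm{x^{\hat r+1}-x^{\hat r}}^2\big]
\le\frac{16L\Delta}R+C\Big(L^2\mu^2+\frac{n(\sigma^2+L^2\mu^2)}J+\frac{\Lambda_Jn^2\tau^2}{\mu^2J}\Big).
\]
\item[(ii)] Run Variant S with \eqref{param}. With probability at least $1-p$, for all $R\ge1$ simultaneously,
\[
\sum_{r=0}^{R-1}\Big[\Psi(x^r)+L\big(\max_{K_{r+1}}\phi-\phi(x^r)\big)_+\Big]
\le C\Big(L\Delta+L^2\sum_{r=0}^R\mu_r^2\Big).
\]
\end{enumerate}
The constant $C$ is universal. In particular, it does not depend on $X$, $A$, $b$ or $h$.
\end{theorem}
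\begin{proof}
Feasibility holds by construction. For (i), note that $\osc_{K_r}(w)\le2\mu\norm w\le2L\mu^2$. Lemma \ref{lem:est}, applied conditionally on the past, therefore gives
\[
\E\eta_r^2\le8L^2\mu^2+\frac CJ\Big(n(\sigma^2+L^2\mu^2)+\frac{\Lambda_Jn^2\tau^2}{\mu^2}\Big).
\]
Sum Lemma \ref{lem:ball} over $r<R$, use $\phi(x^R)\ge\phi^*$, and take expectations.

For (ii), work on the event of Lemma \ref{lem:model}. Let $\bar d=\norm{\bar x^r-x^r}$ and $x=x^r+\vartheta(\bar x^r-x^r)$ with $\vartheta=2/9$. Smoothness of $f$, convexity of $h$ and \eqref{exact} give $u_r(x)\le(-2\vartheta+\vartheta^2/2)L\bar d^2$. By \eqref{near},
\[
\delta_r\ge\big(2\vartheta-\tfrac92\vartheta^2\big)L\bar d^2=\frac{\Psi(x^r)}{18L}.
\]
Since $\Phi_R\ge0$ and $\Phi_0\le21\Delta$, summing \eqref{pot} gives
$\sum_{r<R}\delta_r\le28\Delta+59\sum_{r<R}\kappa_r$.
Together with \eqref{explore}, this proves (ii).
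\end{proof}

The second term in (ii) limits the cost of exploration. On average, the points evaluated in iteration $r+1$ have objective values little above $\phi(x^r)$, even when $\nabla f$ is large. The theorem and \eqref{batch} give the evaluation count directly.

\begin{corollary}\label{cor:count}
Let $0<\epsilon^2\le L\Delta$, and take $\mu=\epsilon/L$, $R=\lceil L\Delta/\epsilon^2\rceil$ and $J=J(\epsilon)$. Then Variant B achieves $\E\Psi(x^{\hat r})\le C\epsilon^2$ with
\begin{equation}\label{count}
O\Big(\frac{nL\Delta}{\epsilon^2}+\frac{nL\Delta\sigma^2}{\epsilon^4}\Big)
+\widetilde O\Big(\frac{n^2L^3\Delta\tau^2}{\epsilon^6}\Big)
\end{equation}
evaluations, all at feasible points. Variant S with $\mu_r=\mu$ achieves $R^{-1}\sum_{r<R}\Psi(x^r)\le C\epsilon^2$ with probability at least $1-p$, at the cost of an extra factor $O(\log(2R/p))$.
\end{corollary}

If instead $\sum_r\mu_r^2<\infty$, part (ii) shows that $\Psi(x^r)\to0$ with probability at least $1-p$. On that event, every limit point of the iterates is a stationary point of \eqref{problem}.

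Under strong convexity, the same potential bounds the total loss at the evaluation points.

\begin{corollary}\label{cor:regret}
Suppose also that $\phi$ is $\alpha$-strongly convex on $X_b$ with $0<\alpha\le L$, that $\sup_{X_b}\phi-\phi^*\le\Delta$, and that $\sigma=0<\tau$. Let $q=\alpha/(2000L)$. Run Variant S with $\kappa_r=q\Delta(1-q)^r$ and \eqref{param}, and let $x_1,x_2,\dots$ be the successive evaluation points. With probability at least $1-p$, for all $T\ge1$,
\[
\sum_{i=1}^T\big(\phi(x_i)-\phi^*\big)
=\widetilde O\Big((L/\alpha)^{3/2}\,n\tau\sqrt T+(L/\alpha)\,n\Delta\Big).
\]
The hidden factor is polylogarithmic in $n$, $T$ and $1/p$.
\end{corollary}
\begin{proof}
Work on the event of Lemma \ref{lem:model}. Let $x^*$ be the minimizer and $H_r=\phi(x^r)-\phi^*$. Apply \eqref{near} at $x=x^r+\vartheta(x^*-x^r)$ with $\vartheta=\alpha/(16L)$. We have $u_r(x)\le-\vartheta H_r$ and $d_r(x)^2\le2\vartheta^2H_r/\alpha$. Hence $\delta_r\ge\alpha H_r/(32L)$, and so $\Phi_r\le641(L/\alpha)\delta_r$.

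Now \eqref{pot} gives $\Phi_{r+1}\le(1-2q)\Phi_r+44\kappa_r$. By induction, $\Phi_r\le44\kappa_r/q$. By \eqref{explore}, every $x\in K_{r+1}$ satisfies
\[
\phi(x)-\phi^*\le\Phi_r+5\kappa_r\le50\kappa_{r+1}/q .
\]
On $K_0$ we have $\phi-\phi^*\le\Delta=\kappa_0/q$. Thus each evaluation in iteration $r$ contributes at most $50\kappa_r/q$ to the sum. By \eqref{batch}, that iteration makes $\widetilde O(n+n^2\tau^2/\kappa_r^2)$ evaluations.

Put $\bar\kappa=n\tau/\sqrt{qT}$. Only iterations with $r<T$ contribute. Those with $\kappa_r\ge\bar\kappa$ have $J_r=\widetilde O(n+T)$. Summing two geometric series bounds their contribution by
\[
\widetilde O\Big(\frac{n\Delta}q+\frac{n^2\tau^2}{q^2\bar\kappa}\Big).
\]
The remaining evaluations contribute at most $50T\bar\kappa/q$. Substituting $\bar\kappa$ completes the proof.
\end{proof}

We close by comparing these results with known lower bounds. For unconstrained problems in sufficiently high dimension, with $\epsilon^2/(L\Delta)$ small enough, Xia and Yuan \cite{XY} show that $\Omega(nL\Delta/\epsilon^2)$ evaluations are needed even without noise. They also show that $\Omega(nL\Delta\sigma^2/\epsilon^4)$ are needed when $L\Delta\le\sigma^2$. In those ranges, the first two terms of \eqref{count} are optimal.

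Shamir \cite{Shamir} considers functions with constant smoothness and strong convexity whose unconstrained minimizer lies in the unit ball. He shows that, with independent noise of unit variance, every method has worst-case expected error $\Omega(\min\{1,n/\sqrt T\})$. On the unit ball these functions satisfy $f(x)-f(x^*)=O(\Psi(x))$, because $x\mapsto\bar x$ is a contraction and $\nabla f(x^*)=0$. Hence the power $n^2$ in \eqref{count} cannot be lowered. By averaging the evaluation points, the same result shows that Corollary \ref{cor:regret} is optimal in $n$ and $T$ up to logarithms when $T\ge n^2$. The last term of \eqref{count} agrees, up to logarithms, with the unconstrained rate in \cite{ACPT}. We do not prove here a lower bound for that term jointly in all its parameters.

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Gaussian Estimates}
We first collect two standard facts.

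\begin{alemma}\label{lem:gauss}
(a) Let $q:\R^n\to[0,\infty)$ be convex and positively homogeneous, with $\E q(z)\le m$. For every $t\ge1$,
\[
\Prob\big(q(z)>tm\big)\le\exp\big(-(t-1)^2/(4\pi)\big).
\]
In particular, $\E q(z)^4\le Cm^4$.

(b) Let $D$ be a symmetric convex body and let $u$ be odd and Lipschitz on $D$. Writing $\one_D$ for the indicator of $z\in D$,
\[
\E[u(z)^2\one_D]\le\E[\norm{\nabla u(z)}^2\one_D],\qquad
\E[\norm z^2u(z)^2\one_D]\le6n\,\E[\norm{\nabla u(z)}^2\one_D].
\]
The first inequality also holds for $D=\R^n$.
\end{alemma}
\begin{proof}
(a) The function $q$ is the supremum of the linear functions $\ip v\cdot$ below it. Each such $v$ satisfies $\norm v/\sqrt{2\pi}=\E\ip vz_+\le m$. So $q$ is $\sqrt{2\pi}\,m$-Lipschitz, and Gaussian concentration applies.

(b) The standard Gaussian measure conditioned on a convex set satisfies the Poincar\'e inequality with constant one \cite{BL}. An odd function has mean zero on $D$, which gives the first inequality. For the second, apply the divergence theorem on $D$ to the field $v\mapsto u(v)^2\exp(-\norm v^2/2)\,v$. Its outward flux is nonnegative because $D$ is convex and contains $0$. Hence
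\[
\E[\norm z^2u^2\one_D]
\le\E\big[(nu^2+2u\ip z{\nabla u})\one_D\big]
\le\E\big[(nu^2+\tfrac12\norm z^2u^2+2\norm{\nabla u}^2)\one_D\big].
\]
Rearrange, and use the first inequality and $2n+4\le6n$.
\end{proof}

We also use Talagrand's comparison theorem in its second-moment form; see \cite[Sections 8.5--8.6]{Vershynin}. Let $\norm\cdot_{\psi_2}$ denote the subgaussian norm. If a centered random vector $U\in\R^n$ satisfies $\norm{\ip Uv}_{\psi_2}\le m\norm v$ for all $v$, then every seminorm $\norm\cdot_*$ satisfies
\begin{equation}\label{talagrand}
(\E\norm U_*^2)^{1/2}\le Cm\,\E\norm z_* .
\end{equation}
The next lemma is a multiplier inequality of the kind studied in \cite{Mendelson}. We give a direct proof because our multipliers depend on the Gaussian vectors and have only two moments.

\begin{alemma}\label{lem:multiplier}
Let $(y_j,z_j)$, $j=1,\dots,J$, be independent and identically distributed, with $z_j$ standard Gaussian and $\E y_j^2\le V^2$. Let $\norm\cdot_*$ be a seminorm with $\E\norm z_*\le W$. Suppose that $t\ge\sqrt{2\log(2J)}$ and that $y_j=0$ whenever $\norm{z_j}_*>tW$. Then
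\[
\E\Big\lVert\sum_{j=1}^J\big(y_jz_j-\E[y_jz_j]\big)\Big\rVert_*^2\le CJt^2V^2W^2 .
\]
\end{alemma}
\begin{proof}
Let $Z$ be the seminorm of the sum. Since $\E\norm{y_jz_j}_*^2\le t^2V^2W^2$, the Efron--Stein inequality gives $\operatorname{Var}Z\le2Jt^2V^2W^2$. It remains to bound $\E Z$.

Let $y=(y_1,\dots,y_J)$ and $a_j=y_j/\norm y$, with $a_j=0$ if $y=0$. Take independent random signs $\varepsilon_j$ and set $U=\sum_j\varepsilon_ja_jz_j$. Symmetrization and the Cauchy--Schwarz inequality give
\begin{equation}\label{symm}
\E Z\le2\E\big[\norm y\,\norm U_*\big]\le2\sqrt J\,V(\E\norm U_*^2)^{1/2}.
\end{equation}

Fix a unit vector $v$. Write $\ip{z_j}v=g_j'+g_j''$, where $g_j'$ is the projection of $\ip{z_j}v$ onto $[-t,t]$. We have $\sum_ja_j^2(g_j')^2\le t^2$. Hoeffding's inequality, applied conditionally on all the pairs $(y_j,z_j)$, shows that $\norm{\sum_j\varepsilon_ja_jg_j'}_{\psi_2}\le Ct$.

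For the other part, $(\sum_j\varepsilon_ja_jg_j'')^2\le\sum_j(g_j'')^2$. For $x>0$,
\[
\Prob(|g_j''|>x)\le2\exp\big(-(t+x)^2/2\big)\le J^{-1}\exp(-x^2/2).
\]
Integrating this tail gives $\E\exp((g_j'')^2/4)\le1+1/J$. The $g_j''$ are independent, so
\[
\E\exp\Big(\tfrac14\sum_j(g_j'')^2\Big)\le(1+1/J)^J\le3 .
\]
Thus $\norm{\ip Uv}_{\psi_2}\le Ct$. By \eqref{talagrand} and \eqref{symm}, $\E Z\le C\sqrt J\,tVW$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}
\emph{Step 1: the set $D$ has almost full measure.}
The matrices $S$ and $S_1$ commute, and $S^2\preceq S_1^2$. So $S_1z$ has the law of $Sz$ plus an independent centered Gaussian vector. Likewise, $z$ is the sum of $\Pi z$ and an independent centered vector. Jensen's inequality and \eqref{position} give
\[
\E\gamma_{K-c}(\pm Sz)\le1/t,\qquad\E\norm z_*\le W .
\]
Applying Lemma \ref{lem:gauss}(a) to these three functions, we obtain
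\begin{equation}\label{bad}
\Prob(z\notin D)\le3\exp\big(-(t-1)^2/(4\pi)\big)=\frac1{16nJ^2}.
\end{equation}
Moreover, $S^{-1}=S_1^{-1}\Pi+s^{-1}(I-\Pi)$, and $K$ has diameter at most $2\mu$. Hence
\begin{equation}\label{split}
\osc_K(S^{-1}v)\le\norm v_*+\frac{2\mu}s\norm v\qquad\text{for all }v\in\R^n .
\end{equation}

\emph{Step 2: decomposition of an observation.}
The function $y\mapsto f(y)-\ip{\nabla f(x)}y$ is $L\mu$-Lipschitz on $K$. Extend it from $K$ to an $L\mu$-Lipschitz function $f_0$ on $\R^n$. The extension is used only in the analysis. Put $\theta=S\nabla f(x)$ and $\mathcal N=\mathcal F-f$, and define
\begin{align*}
\psi(v)&=\tfrac12\big[f_0(c+Sv)-f_0(c-Sv)\big],&&v\in\R^n,\\
\chi(v,\xi)&=\tfrac12\big[\mathcal N(c+Sv,\xi)-\mathcal N(c-Sv,\xi)\big],&&v\in D .
\end{align*}
For $v\in D$,
\begin{equation}\label{obs}
Y(v)=\ip\theta v+\psi(v)+\chi(v,\xi)+\tfrac12(\zeta-\zeta').
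\end{equation}
Both $\psi$ and $\chi$ are odd in $v$. Since $\norm S\le s$, the function $\psi$ is $L\mu s$-Lipschitz, and $\E_\xi\norm{\nabla_v\chi}^2\le\sigma^2s^2$ almost everywhere on $D$. Given $v$, the last two terms of \eqref{obs} are centered and uncorrelated, and the last has second moment at most $\tau^2$. By Lemma \ref{lem:gauss}(b),
\begin{equation}\label{nu}
\E\big[(Y(z)-\ip\theta z)^2\one_D\big]\le\nu^2:=\tilde\sigma^2s^2+\tau^2 .
\end{equation}
We always have $s\ge\tau/\tilde\sigma$, with equality if $\Pi\ne0$. Therefore
\begin{equation}\label{cases}
\nu^2\le2\tilde\sigma^2s^2,\qquad\text{and}\qquad\nu^2=2\tau^2\ \text{ if }\Pi\ne0 .
\end{equation}

\emph{Step 3: the preliminary estimate.}
Before the rejection step, each $\varrho q_i$ is standard Gaussian. The Paley--Zygmund inequality gives $\Prob(\varrho^2\ge n/4)\ge3/16$. By \eqref{bad} and a union bound, a draw is accepted with probability at least $1/8$. For the accepted draw,
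\[
\norm{\theta_0-\theta}^2=\varrho^{-2}\sum_{i=1}^n\big(Y(\varrho q_i)-\ip\theta{\varrho q_i}\big)^2 .
\]
Using $\varrho^{-2}\le4/n$ and \eqref{nu}, we get
$\E\norm{\theta_0-\theta}^2\le8\cdot\frac4n\cdot n\nu^2=32\nu^2$.
Consequently, the quantity
\[
V^2=\big(\norm{\theta-\theta_0}+L\mu s\big)^2+\sigma^2s^2+\tau^2
\]
satisfies $\E V^2\le66\nu^2$.

\emph{Step 4: the main batch.}
In this step all expectations are conditional on $\theta_0$. Let $u(v)=\ip{\theta-\theta_0}v+\psi(v)$. This function is odd, with Lipschitz constant at most $\norm{\theta-\theta_0}+L\mu s$. By \eqref{obs} and Lemma \ref{lem:gauss}(b),
\begin{equation}\label{moments}
\E u(z)^2\le V^2,\qquad\E y_j^2\le V^2,\qquad\E\big[y_j^2\norm{z_j}^2\big]\le6nV^2 .
\end{equation}
Set $w=\E\nabla f_0(c+Sz)$. This vector does not depend on $\theta_0$, and $\norm w\le L\mu$. Gaussian integration by parts gives
\[
\E[u(z)z]=\E\nabla u(z)=\theta-\theta_0+Sw .
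\]
Also $\E[y_jz_j]=\E[u(z)z\one_D]$. Hence $G=\nabla f(x)+w+e$, where
\[
e=S^{-1}(\omega_1-\omega_2),\qquad
\omega_1=\frac1J\sum_{j=1}^J\big(y_jz_j-\E[y_jz_j]\big),\qquad
\omega_2=\E\big[u(z)z(1-\one_D)\big].
\]
Independence, \eqref{moments} and Lemma \ref{lem:multiplier} give
\[
\E\norm{\omega_1}^2\le\frac{6nV^2}J,\qquad
\E\norm{\omega_1}_*^2\le\frac{Ct^2W^2V^2}J .
\]
For any seminorm $|\cdot|$, H\"older's inequality gives
$|\omega_2|\le V(\E|z|^4)^{1/4}\,\Prob(z\notin D)^{1/4}$.
By \eqref{bad} and Lemma \ref{lem:gauss}(a),
\[
\norm{\omega_2}^2\le\frac{CnV^2}J,\qquad\norm{\omega_2}_*^2\le\frac{CW^2V^2}J .
\]

\emph{Step 5: conclusion.}
Insert the last four bounds into \eqref{split} and average over $\theta_0$. The seminorm $\norm\cdot_*$ vanishes when $\Pi=0$. So \eqref{cases} gives
\[
\E\osc_K(e)^2\le\frac{C\nu^2}J\Big(t^2W^2\one_{\{\Pi\ne0\}}+\frac{n\mu^2}{s^2}\Big)
\le\frac CJ\big(t^4\Gamma_n^2n^2\tau^2+n\mu^2\tilde\sigma^2\big).
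\]
Since $t^4\le C\log^2(2nJ)$, the lemma follows. \qed

\end{document}
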